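# SEPARABLE SEARCH RULES: THE CLASSIFICATION FOR TWO BOXES AND A LOCAL CONVERSE FOR THREE OR MORE

Claude

*Autonomous unpublished manuscript*

A random number $N\ge 1$ of objects is distributed multinomially among $m$ boxes, which are searched until an object is found. Smith and Kimeldorf proved, for $m\ge3$, that an index selects an optimal box for all values of the parameters exactly when $N$ is positive-Poisson. We settle the remaining case $m=2$. Such an index exists if and only if the generating function of $N$ satisfies an explicit inequality, and the success probability per unit cost then serves. A second inequality is necessary and sufficient for this index to be optimal at every stage. It holds whenever $N\le5$, a bound which cannot be raised, and it holds for geometric $N$ exactly when $EN\le4$. For $m\ge3$, the positive-Poisson law is forced even if the index need only work for one location vector and for nearly interchangeable boxes.

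**1. Introduction and summary.** Consider $m\ge2$ boxes and $N$ objects, where $P(N=n)=p_n$ for $n\ge1$. Independently of the others, each object lies in box $k$ with probability $\pi_k>0$. A search of box $k$ costs $c_k>0$ and detects each object there, independently, with probability $\alpha_k$. The *risk* of a searching sequence $\mathbf s=(s_1,s_2,\dots)$ is the expected cost of finding at least one object. A sequence of least risk is *optimal*, and so is a box with which such a sequence begins. We assume $0<\alpha_k\le 1$, since all risks are infinite if some $\alpha_k=0$.

Write

$$F(z)=\sum_n p_nz^n,\qquad F[u,w]=F(w)-F(u),\qquad h(a)=F[1-a,1].$$

The $n$th search of box $k$ has *mass* $\alpha_k\pi_k(1-\alpha_k)^{n-1}$. Let $\zeta_t$, the *remaining mass*, be one minus the total mass of the first $t$ searches. These searches all fail with probability $F(\zeta_t)$, so the risk is

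$$r(\mathbf s)=\sum_{t\ge1}c_{s_t}F(\zeta_{t-1}).\tag{1.1}$$

If they fail and $\zeta_t=z$, the posterior distribution $\mathbf p^z$ of $N$ has terms $p_nz^n/F(z)$. A box is then *most inviting* if it maximizes $F[z-a_k,z]/c_k$, where $a_k$ is the mass of its next search. The distribution $\mathbf p$ has a *separable rule* if there is a *test function* $g$ such that, for all $\boldsymbol\alpha,\boldsymbol\pi,\mathbf c$, every box maximizing $g(\alpha_k,\pi_k,c_k)$ is optimal. No regularity is required of $g$.

These notions are due to Smith and Kimeldorf (1975). Extending the classical result for one object (see Black (1965)), they proved that for $m\ge3$ a separable rule exists if and only if $\mathbf p$ is *positive-Poisson*, that is, $F(z)=(e^{\lambda z}-1)/(e^\lambda-1)$ with $\lambda>0$, or $F(z)=z$. For $m=2$ they conjectured that $h(\alpha_k\pi_k)/c_k$ is always a test function, and proved this when $N\le2$. They also asked whether the existence of a separable rule passes from prior to posterior.

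The closest later work is that of Assaf and Zamir (1987). They showed that the most inviting strategy can fail to be optimal for two boxes, gave a sufficient condition for its optimality, and verified that condition for several standard distributions. Sharlin (1987) also studied the two-box problem. Related characterizations of index rules in scheduling are given by Rothkopf and Smith (1984) and Rothblum and Rothkopf (1994).

A sufficient condition does not locate the boundary, and the failure of one test function does not by itself exclude others. Section 2 disposes of both matters. For $m=2$, a separable rule of any form exists if and only if

$$\frac{F[yv,\;x+yv]}{F[y,\;1]}\ \ge\ \frac{F[x+yv^2,\;x+yv]}{F[x+yv,\;1]}\qquad\text{for all }x,v\in(0,1),\ y=1-x.\tag{1.2}$$

Section 3 shows, again for $m=2$, that searching a most inviting box at every stage is optimal for all $\boldsymbol\alpha,\boldsymbol\pi,\mathbf c$ if and only if

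$$\frac{F'(vz)}{F'(z)}\ \ge\ \frac{F[v^2z,\;vz]}{F[vz,\;z]}\qquad\text{for all }z,v\in(0,1).\tag{1.3}$$

Exact thresholds for bounded and for geometric $N$ follow. (Some cases below these thresholds may also be covered by the condition of Assaf and Zamir.) The conditions (1.2) and (1.3) are not equivalent, so the question about posteriors has a negative answer for two boxes. Section 4 proves the converse for $m\ge3$ under much weaker hypotheses.

We borrow from Smith and Kimeldorf the interchange of adjacent searches and the use of analyticity to turn a list of alternatives into an identity.

**2. Separable rules for two boxes.** We begin with some facts valid for all $m$. The risk is lower semicontinuous on the compact space of sequences, and it is finite for cyclic search because $F(z)\le z$. Hence an optimal sequence exists. A sequence of finite risk has $\zeta_t\to0$, so it eventually makes every search of positive mass. By convexity,

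$$F(a)\le F[z-a,z]\le h(a)\qquad(0\le a\le z\le1).\tag{2.1}$$

Suppose that, at remaining mass $z$, a search of box $i$ with mass $a$ is followed by a search of box $j\ne i$ with mass $b$. By (1.1), interchanging the two adds to the risk the amount

$$c_jF[z-a,z]-c_iF[z-b,z].\tag{2.2}$$

The first lemma is a standard likelihood ratio comparison.

LEMMA 1. *Let $G$ be a nonconstant power series with nonnegative coefficients and $G(1)<\infty$. If $0<u\le v<1$, then $G[vt,t]/G[ut,t]$ is nondecreasing in $t\in(0,1]$.*

PROOF. Let $G_n$ be the coefficients. The ratio is the mean of the numbers $(1-v^n)/(1-u^n)$, $n\ge1$, under weights proportional to $G_n(1-u^n)t^n$. These numbers are nondecreasing in $n$. Indeed, the reciprocal of the $n$th is $(1-u)/(1-v)$ times the average of $(u/v)^i$, $0\le i<n$, with weights $v^i$. Increasing $t$ multiplies the weights $G_n(1-u^n)t^n$ by an increasing function of $n$, and so cannot lower the mean. ∎

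From here to the end of Section 3, $m=2$.

LEMMA 2. *If* (1.2) *holds, every box which is most inviting at the first stage is optimal.*

PROOF. Let box 1 be most inviting. Put $a=\alpha_1\pi_1$, $\beta=1-\alpha_2$, $z_0=1$ and $z_k=\pi_1+\pi_2\beta^k$. We claim that

$$\frac{F[z_{k+1},z_k]}{F[z_1,1]}\le\frac{F[z_k-a,z_k]}{F[1-a,1]}\qquad(k\ge0).\tag{2.3}$$

This is clear if $k=0$ or $\beta=0$. Otherwise let $G(u)=F(a+(1-a)u)$, and define $0<t\le v<1$ by

$$z_1=a+(1-a)v,\qquad z_k=a+(1-a)t.$$

Since

$$(z_{k+1}-a)(1-a)-(z_1-a)(z_k-a)=(\pi_1-a)\pi_2(1-\beta)(1-\beta^k)\ge0,$$

we have $z_{k+1}\ge a+(1-a)vt$. Together with Lemma 1, this gives

$$\frac{F[z_{k+1},z_k]}{F[z_1,1]}\le\frac{G[vt,t]}{G[v,1]}\le\frac{G[t^2,t]}{G[t,1]}.$$

The last ratio is the right side of (1.2) with $(a,t)$ in place of $(x,v)$. The corresponding left side is the right side of (2.3), which proves the claim.

By hypothesis $c_2F[1-a,1]\ge c_1F[z_1,1]$. Hence (2.3) gives $c_2F[z_k-a,z_k]\ge c_1F[z_{k+1},z_k]$ for every $k$. By (2.2), the first search of box 1 in an optimal sequence can be moved to the front without increasing the risk. ∎

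For the converse we need the optimal box, for arbitrary $\mathbf p$, when $\alpha_1$ is close to 1. Fix $x\in(0,1)$ and $y=1-x$. For $0<a\le x$ and $0\le v<1$, put $z_0=1$, $z_k=x+yv^k$, and

$$T_j(a,v)=\frac{\sum_{k=0}^{j-1}F[z_k-a,z_k]}{F[z_j,1]},\qquad T(a,v)=\min_{j\ge1}T_j(a,v).$$

The minimum exists because $T_j\ge jF(a)$. For $v=0$ it is attained only at $j=1$, and $T(a,0)=h(a)/h(y)$.

LEMMA 3. *For each $v\in[0,1)$ there is $a_0\in(0,x)$ with the following property. If $a_0<a\le x$, $\boldsymbol\pi=(x,y)$ and $\boldsymbol\alpha=(a/x,1-v)$, then only box 1 is optimal when $c_1/c_2<T(a,v)$, and only box 2 is optimal when $c_1/c_2>T(a,v)$.*

PROOF. We may take $c_2=1$. For $a\ge x/2$ we have $T_j\ge jF(x/2)$ and $T_1\le1/F[z_1,1]$. Thus all minimizing indices $j$ are at most some $J$ independent of $a$. Let $b$ be the least positive mass among the first $J$ searches of box 2. Choose $a_0\in[x/2,x)$ so that

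$$h(x-a_0)<F(x/2)F(b).$$

Write $2^j$ for $j$ consecutive searches of box 2. By (2.2), for any common continuation of finite risk,

$$r(2^j,1,\dots)-r(1,2^j,\dots)=F[z_j,1]\,(T_j-c_1).\tag{2.4}$$

If $c_1<T$, this is positive for all $j$, so no optimal sequence begins with box 2.

Now let $c_1>T=T_j$, and suppose an optimal sequence begins with box 1. By (2.4) it does not begin with $1,2^j$. It does make the first $j$ searches of box 2, all of which have mass at least $b$. One of them must therefore immediately follow a search of box 1 other than the first. That search of box 1 has mass at most $x-a$. By (2.1) and (2.2), interchanging the two adds at most

$$h(x-a)-c_1F(b)\le h(x-a_0)-F(x/2)F(b)<0$$

to the risk, a contradiction. ∎

LEMMA 4. *If $\mathbf p$ has a separable rule, then* (1.2) *holds.*

PROOF. Let $g$ be a test function, and suppose (1.2) fails. By continuity it fails for some fixed $x$ and all $v$ in an open interval $V\subset(0,1)$. The failure says that

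$$\frac{F[z_1-x,z_1]}{F[z_2,z_1]}<\frac{F[1-x,1]}{F[z_1,1]}=T_1(x,v).$$

Adding numerators and adding denominators gives $T_2(x,v)<T_1(x,v)$.

Fix $v\in V$, and take $a$ so close to $x$ that Lemma 3 applies for both $v$ and $0$. We show first that

$$\frac{T(a,v)}{T(x,v)}=\frac{T(a,0)}{T(x,0)}=\frac{h(a)}{h(x)}.\tag{2.5}$$

Let $w\in\{v,0\}$ and $0<c<T(a,w)/T(x,w)$. Choose $d>0$ with $c/d<T(a,w)$ and $1/d>T(x,w)$. A box which is the only optimal one must have the strictly larger value of $g$. So Lemma 3, used twice, gives

$$g(a/x,x,c)>g(1-w,y,d)>g(1,x,1).$$

Similarly, $c>T(a,w)/T(x,w)$ implies $g(a/x,x,c)<g(1,x,1)$. If the first two ratios in (2.5) differed, a number $c$ between them would satisfy both conclusions. This proves (2.5).

For $a$ near $x$ we still have $T_2<T_1$, so the minimum defining $T(a,v)$ is attained at an index $j\ge2$. Some one $j\ge2$ therefore satisfies

$$T_j(a,v)=T(x,v)\,h(a)/h(x)$$

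for uncountably many $a$. Both sides are analytic in $a\in(0,x)$, so the equality holds throughout that interval. Differentiating in $a$ and putting $\xi=x-a$, we find that

$$\Phi_j(\xi,v)=\sum_{k=0}^{j-1}\frac{F'(\xi+yv^k)}{F'(\xi+y)}$$

does not depend on $\xi\in(0,x)$.

The index $j$ may vary with $v$, but some one $j\ge2$ serves for uncountably many $v\in V$. For fixed $\xi,\xi'\in(0,x)$, the difference $\Phi_j(\xi,v)-\Phi_j(\xi',v)$ is analytic in $v$ on an open interval containing $(0,1]$. It therefore vanishes identically. Since

$$\frac{\partial\Phi_j}{\partial v}(\xi,1)=y\binom j2\frac{F''(\xi+y)}{F'(\xi+y)},$$

the ratio $F''/F'$ is constant on $(y,1)$. By analyticity, $F'(z)=Ce^{\lambda z}$ on $(0,1)$.

Put $b=y(1-v)$. For such an $F$, the left side of (1.2) equals $e^{-\lambda b}$, and the right side equals $e^{-\lambda b}h(vb)/h(b)$, which is smaller. This contradicts the failure of (1.2). ∎

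THEOREM 1. *For $m=2$ the following are equivalent.*

(a) *$\mathbf p$ has a separable rule.*

(b) *$h(\alpha_k\pi_k)/c_k$ is a test function for $\mathbf p$.*

(c) *Inequality* (1.2) *holds.*

PROOF. Lemma 4 shows that (a) implies (c), and Lemma 2 that (c) implies (b). Clearly (b) implies (a). ∎

COROLLARY. *If $m=2$ and $\mathbf p$ has a separable rule, then*

$$EN\le \frac{F'(v)\,F[v,1]}{F[v^2,v]}\qquad(0<v<1).\tag{2.6}$$

*In particular $EN<\infty$, and the distributions having a separable rule form a closed nowhere dense set in total variation.*

PROOF. Let $x\to0$ in (1.2), noting that $F[1-x,1]/x\to EN\le\infty$. Condition (1.2) is preserved under limits in total variation, and the distributions of infinite mean are dense. ∎

**3. Rules which are valid at every stage.** Theorem 1 concerns the first search, whereas later searches are governed by the posteriors $\mathbf p^z$. Condition (1.3) is only the limiting case $x\to0$ of (1.2) for these posteriors. The next lemma shows that it nevertheless suffices.

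LEMMA 5. *Inequality* (1.3) *implies* (1.2).

PROOF. Suppose (1.2) fails at $(x,v)$. Let $z_k=x+yv^k$ and $b=y(1-v)$, so that $z_1=1-b$ and $z_2=z_1-vb$. Note that $v\le z_1$, and that $z_2\ge z_1^2$ by convexity. Put

$$\rho=\frac{F[z_2,z_1]}{F[z_1,1]},\qquad D(\xi)=F[z_1-\xi,z_1]-\rho F[1-\xi,1].$$

Then $D(0)=0$, and the failure of (1.2) means that $D(x)<0$.

If $vb\le x\le b$, then $D(x)\ge F[z_2,z_1]-\rho F[z_1,1]=0$. If $x>b$, then $y<z_1$ and $z_1-x=yv\le yz_1$, so Lemma 1 gives

$$\frac{F[z_2,z_1]}{F[z_1-x,z_1]}\le\frac{F[z_1^2,z_1]}{F[yz_1,z_1]}\le\frac{F[z_1,1]}{F[y,1]},$$

and again $D(x)\ge0$. Hence $x<vb$.

Apply the mean value theorem between $x$ and the last zero of $D$ in $[0,x]$. This yields $\xi\in(0,x)$ with $D(\xi)<0$ and $D'(\xi)<0$. Put

$$z=1-\xi,\qquad t=(z_1-\xi)/z,\qquad w=z_1/z.$$

Then $0<t<w<1$ and $t\le z_1$, so $wtz=z_1t\le z_2$. It follows that

$$\frac{F'(tz)}{F'(z)}<\rho<\frac{F[z_2,tz]}{F[wz,z]}\le\frac{F[wtz,tz]}{F[wz,z]}\le\frac{F[t^2z,tz]}{F[tz,z]}.$$

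The first inequality is $D'(\xi)<0$. The second comes from $D(\xi)<0$ and $F[z_2,z_1]=\rho F[z_1,1]$. The last is Lemma 1, with $(t,w)$ in place of $(u,v)$, at the points $tz$ and $z$. Thus (1.3) fails at $(z,t)$. ∎

THEOREM 2. *For $m=2$ the following are equivalent.*

(a) *$\mathbf p^z$ has a separable rule for every $z\in(0,1]$.*

(b) *For all $\boldsymbol\alpha,\boldsymbol\pi,\mathbf c$, every sequence which searches a most inviting box at each stage is optimal.*

(c) *Inequality* (1.3) *holds.*

PROOF. The generating function of $\mathbf p^z$ is $t\mapsto F(zt)/F(z)$. Applying (2.6) to it shows that (a) implies (c). This function inherits (1.3) from $F$, so Lemma 5 and Theorem 1 show that (c) implies (a).

Assume (a). By Theorem 1, a most inviting box is optimal in every state that can be reached. (If one box has posterior probability zero, this is obvious.) Hence every initial segment of a sequence as in (b) extends to an optimal sequence. The partial sums of its risk are therefore at most the least risk, and (b) follows.

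Finally, suppose (1.3) fails at $(z,v)$. Then we can choose $\gamma$ with

$$\frac{F'(z)+F'(vz)}{F[v^2z,z]}<\gamma<\frac{F'(z)}{F[vz,z]}.$$

Take $\boldsymbol\pi=(1-z,z)$, $\boldsymbol\alpha=(1-\varepsilon,1-v)$ and $\mathbf c=(\gamma a,1)$, where $a=\varepsilon(1-\varepsilon)(1-z)$ is the mass of the second search of box 1. Let $\varepsilon\to0$, and follow the most inviting boxes. At the first four stages, the ratios being compared for boxes 1 and 2 tend to

$$\big(\infty,\ h((1-v)z)\big),\quad \big(F'(z)/\gamma,\ F[vz,z]\big),\quad\big(0,\ F[vz,z]\big),\quad\big(0,\ F[v^2z,vz]\big).$$

So for small $\varepsilon$ the sequence begins $1,1,2,2$. By (2.2), replacing this beginning by $1,2,2,1$ adds

$$a\{F'(z)+F'(vz)-\gamma F[v^2z,z]\}+o(a)$$

to the risk. This is negative for small $\varepsilon$, so (b) fails. ∎

We can now replace the bound $N\le2$ of Smith and Kimeldorf by the best possible one.

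THEOREM 3. *Let $m=2$. If $P(N\le5)=1$, the conditions of Theorem 2 hold. If $p_1=p_6=\frac12$, there is no separable rule.*

PROOF. For bounded $N$ put

$$Q(v)=F'(v)F[v,1]-F'(1)F[v^2,v]=\sum_{i,j}p_ip_j\,i(1-v^j)(v^{i-1}-v^j).$$

When $p_1=p_6=\frac12$, we find $Q(\frac12)=-389/16384$, which violates (2.6).

The class of distributions on $\{1,\dots,5\}$ is closed under $\mathbf p\mapsto\mathbf p^z$. So (1.3) will follow if $Q\ge0$ on $(0,1)$ throughout this class. Let $e_n=(1-v^n)/(1-v)$. Then $Q=(1-v)^2\sum_{i\le j}q_{ij}p_ip_j$, where

$$q_{ii}=ie_iv^{i-1},\qquad q_{ij}=v^{i-1}\big(ie_je_{j-i+1}-jve_ie_{j-i-1}\big)\quad(i<j).$$

Plainly $q_{ii}\ge0$ and $q_{i,i+1}\ge0$. Also $q_{i,i+2}\ge0$, because $e_3\ge3v$ and $3i\ge i+2$. Next,

$$q_{14}=e_4^2-4ve_2\ge(1+ve_2)^2-4ve_2\ge0,$$

and

$$\begin{aligned}\frac{q_{25}}{ve_2}=2(1+v^2)e_5-5ve_2&\ge2-3v-v^2+4v^3\\&=2(1-v)^2+v^2+v(1-2v)^2\ge0.\end{aligned}$$

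Only $q_{15}=e_5^2-5ve_3$ remains. Since $q_{11}=1$ and $q_{55}\ge4v^4$, we have $q_{11}p_1^2+q_{55}p_5^2\ge4v^2p_1p_5$. Moreover,

$$\begin{aligned}q_{15}+4v^2&\ge1-3v+2v^2-v^3+5v^4\\&=\big(1-\tfrac32v-\tfrac12v^2\big)^2+\tfrac14v^2(3-10v+19v^2)\ge0,\end{aligned}$$

the last quadratic having negative discriminant. Hence $Q\ge0$. ∎

THEOREM 4. *Let $m=2$ and $p_n=(1-\theta)\theta^{n-1}$, where $0<\theta<1$. If $EN\le4$, the conditions of Theorem 2 hold. If $EN>4$, there is no separable rule.*

PROOF. Here $F(z)=(1-\theta)z/(1-\theta z)$, and $EN\le4$ means $\theta\le\frac34$. With $u=\theta z$, inequality (1.3) becomes

$$0\le(1-u)(1-uv^2)-v(1-uv)^2=(1-v)\big\{\tfrac34-u+(uv-\tfrac12)^2\big\}.$$

This holds if $\theta\le\frac34$. Inequality (2.6) is the case $z=1$, and for $\theta>\frac34$ it fails at $v=1/(2\theta)$. ∎

The following example shows that a single unsuccessful optimal search can destroy a separable rule.

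EXAMPLE 1. Let $F(z)=\varepsilon z+(1-\varepsilon)z^6$ with $\varepsilon=1/(1+25^5)$. We first verify the inequality

$$F(y+t-1)\le F(y)F(t)\qquad(y,t\le1\le y+t),\tag{3.1}$$

which Smith and Kimeldorf used for $N\le2$ in proving their Lemma 8. Put $u=yt$ and $d=(1-y)(1-t)$, so that $y+t-1=u-d$. Then

$$F(u)-F(y)F(t)=\varepsilon(1-\varepsilon)(y-y^6)(t-t^6)\le25\varepsilon(1-\varepsilon)ud,$$

$$F(u)-F(u-d)\ge\{\varepsilon+(1-\varepsilon)u^5\}d.$$

The quantity $25\varepsilon(1-\varepsilon)u$ is at most $\varepsilon$ when $u\le1/25$, and at most $(1-\varepsilon)u^5$ otherwise. This proves (3.1).

Now take $t=x+yv$. By (3.1), the left side of (1.2) is at least $F(t)$. The right side is at most $F(t)$, because $F(x+yv^2)\ge F(t^2)\ge F(t)^2$. So $\mathbf p$ has a separable rule.

If $\alpha_1\pi_1=24/25$ and $c_1/c_2$ is small, box 1 is optimal. An unsuccessful search of it leaves the posterior with probability $\frac12$ at each of 1 and 6. By Theorem 3, this posterior has no separable rule.

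**4. The case $m\ge3$.** The converse of Smith and Kimeldorf uses perfect detection, varying $\boldsymbol\pi$, and widely differing costs. We show that none of these is needed, and that each box may be allowed its own test function. As in their Lemma 5, the contradiction for other distributions comes from a tie among three boxes. The following lemma makes that idea available when detection is imperfect.

LEMMA 6. *Suppose $0<\delta<1$ and $F(\delta)\min_kc_k>\max_kc_k-\min_kc_k$. Then an optimal sequence never makes a search of mass $a$ before a search of mass at least $a+\delta$.*

PROOF. Suppose it makes such searches at stages $t<t'$. Regard the sequence as a list of searches, each with a mass and a cost, and evaluate (1.1) after exchanging these two entries.

Exchanging the masses increases no term, and by (2.1) it lowers term $t+1$ by at least $F(\delta)\min c_k$. Exchanging the costs then adds at most $\max c_k-\min c_k$. So the new list has a smaller value.

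Consider the searching sequence which visits the boxes in the order of the new list. It has the same costs as the list. By each stage it has removed at least as much mass, since successive searches of one box have nonincreasing masses. Its risk is therefore below the optimal risk, which is impossible. ∎

THEOREM 5. *Let $m\ge3$. Fix $\boldsymbol\pi$, a number $a_*\in(0,\min_k\pi_k)$, and $\varepsilon>0$. Suppose there are functions $g_1,\dots,g_m$ such that every box maximizing $g_k(\alpha_k,c_k)$ is optimal whenever*

$$|\alpha_k\pi_k-a_*|<\varepsilon\quad\text{and}\quad|c_k-1|<\varepsilon\qquad(k=1,\dots,m).$$

*Then $\mathbf p$ is positive-Poisson.*

PROOF. Write $a_k=\alpha_k\pi_k$ and $h_k=h(a_k)$. Choose $\delta>0$ with

$$3\delta<\min(\varepsilon,\ a_*^2,\ \min_k\pi_k-a_*),$$

and then $\gamma\in(0,\varepsilon)$ with $2\gamma<(1-\gamma)F(\delta)$. All costs will lie in $C=(1-\gamma,1+\gamma)$. Let $I\subset(a_*-\delta,a_*+\delta)$ be an open interval about $a_*$ on which $h(a)/h(a_*)\in C$.

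Call box $k$ *high* if $a_k\in I$ and *low* if $a_k=a_*-2\delta$. We consider only problems in which each box is high or low. A repeated search of a high box has mass at most

$$a_k(1-a_k)\le a_*-a_*^2+\delta<a_*-2\delta.$$

So the first searches of the high boxes exceed all other searches in mass by at least $\delta$. By Lemma 6, every optimal sequence begins by searching each high box once. The order of these searches does not affect the later terms of (1.1).

First let exactly two boxes $i,j$ be high. If $h_i/c_i>h_j/c_j$, then (2.2) shows that only box $i$ is optimal. Hence, for $a_i,a_j\in I$ and $c_i,c_j\in C$,

$$h_i/c_i>h_j/c_j\quad\text{implies}\quad g_i(\alpha_i,c_i)>g_j(\alpha_j,c_j).\tag{4.1}$$

Next let exactly boxes $1,2,3$ be high, with costs $c_k=h_k/h(a_*)$. Lower one of these costs, say $c_i$, slightly. A low box is not optimal, so it cannot maximize $g_k$. By (4.1), box $i$ is then the maximizer, and is optimal. Let the reduction in $c_i$ tend to zero. As there are only six orders of the three boxes, we conclude that at the original costs each of $1,2,3$ begins an order which minimizes the sum of the first three terms of (1.1).

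Define the symmetric function

$$\kappa(a,b)=\frac{h(a)+h(b)-h(a+b)}{h(a)h(b)},$$

which is analytic on $I^2$. For the order $(i,j,k)$, the sum of the first three terms, multiplied by $h(a_*)$, is

$$\begin{aligned}&h_i+(1-h_i)h_j+\{1-h(a_i+a_j)\}h_k\\&\qquad=h_1+h_2+h_3-h_1h_2-h_1h_3-h_2h_3+\kappa(a_i,a_j)\,h_1h_2h_3.\end{aligned}$$

Thus each of the three boxes belongs to a pair minimizing $\kappa$. In particular, two of the numbers $\kappa(a_1,a_2)$, $\kappa(a_1,a_3)$, $\kappa(a_2,a_3)$ are equal.

The product of their three differences therefore vanishes on $I^3$, and by analyticity one difference vanishes identically. So $\kappa$ does not depend on one of its arguments. Being symmetric, it is constant on $I^2$. Differentiating $h(a+b)=h(a)+h(b)-\kappa h(a)h(b)$ in each variable gives

$$h'(a)\{1-\kappa h(b)\}=h'(b)\{1-\kappa h(a)\}=h'(a+b)>0.$$

With $b$ fixed, this shows that $h'$ is a constant multiple of $1-\kappa h$ on $I$. Hence $F''=\lambda F'$ on an interval, and so on $(0,1)$, where $\lambda\ge0$ by convexity. Since $F(0)=0$ and $F(1)=1$, the distribution is positive-Poisson. ∎

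Some variation in the costs is essential in Theorem 5. When they are exactly equal, $\alpha_k\pi_k$ selects an optimal box for every $\mathbf p$ (Smith and Kimeldorf (1975), Theorem 3).

## REFERENCES

[1] ASSAF, D. and ZAMIR, S. (1987). Continuous and discrete search for one of many objects. *Operations Res. Letters* **6** 205–209.

[2] BLACK, W. L. (1965). Discrete sequential search. *Information and Control* **8** 159–162.

[3] ROTHBLUM, U. G. and ROTHKOPF, M. H. (1994). Dynamic recomputation cannot extend the optimality-range of priority indices. *Operations Res.* **42** 669–676.

[4] ROTHKOPF, M. H. and SMITH, S. A. (1984). There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Res.* **32** 451–456.

[5] SHARLIN, A. (1987). Optimal search for one of many objects hidden in two boxes. *European J. Operational Res.* **32** 251–259.

[6] SMITH, F. H. and KIMELDORF, G. (1975). Discrete sequential search for one of many objects. *Ann. Statist.* **3** 906–915.
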